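# Lower bounds for prior parallel tempering in overfitted Gaussian hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Havre, Rousseau, White and Mengersen fit a hidden Markov model with too many states, give each row of the transition matrix the prior $\mathcal D(\bar\alpha,\alpha,\dots,\alpha)$, and sample by tempering $\alpha$. This paper establishes limits of that method for univariate Gaussian emissions with unit variance. The true model has $K^*\ge2$ states, distinct means and positive transitions, and $K>K^*$ states are fitted. The hyperparameter $\bar\alpha\ge1$ is fixed, and $\alpha$ ranges between a power of $1/n$ and $\bar\alpha$.

If $\bar\alpha\ge1+1/(2K^*)$, the sampler needs at least $n^{3/4+K^*(\bar\alpha-1)/2-o(1)}$ sweeps to mix over the position of the first label, for every ladder and any number of chains. Under the theoretical guideline for $\bar\alpha$, this exponent exceeds $K^*(K-1)^4$. We also determine the acceptance rate of every swap up to a factor $n^{o(1)}$.

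Both results rest on the exact exponent of the marginal likelihood, which has a kink at $\alpha=1-1/(2K^*)$. For fixed $\alpha$ below this value, the extra states have stationary mass $n^{-1/2+o(1)}$. Above it, every state keeps mass $n^{-o(1)}$. A large $\bar\alpha$ is therefore unnecessary for emptying.

## 1 Introduction

A finite hidden Markov model (HMM) describes a time series through an unobserved Markov chain, whose current state selects the law of the current observation. When the number of states is unknown, one may fit too many and rely on the prior to empty the surplus. This requires a prior which empties, and a sampler which can explore the resulting posterior.

For finite mixtures with $d$ parameters per component, Rousseau and Mengersen (2011) showed that extra components empty when the Dirichlet parameters are below $d/2$, and merge when they are above it. Less is known for HMMs. Gassiat and Rousseau (2014) obtained concentration rates, and proved merging for parameters above $3d/4$ when two states are fitted to independent data. Yamazaki and Watanabe (2005) bounded the marginal likelihood of overfitted discrete HMMs from below. Pham et al. (2026) study latent recovery when several fitted states represent one true state.

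The starting point of this paper is van Havre et al. (2016). They prove emptying under the *column prior* $\mathcal D(\bar\alpha,\underline\alpha,\dots,\underline\alpha)$. Their guideline takes $\underline\alpha$ of order $K^{-2}$ and $\bar\alpha$ of order $K^4$, and they expect that it is not sharp. Having seen no label switching in the Gibbs sampler, they adopt the Prior Parallel Tempering (PPT) of van Havre et al. (2015). Parallel chains raise $\underline\alpha$ towards $\bar\alpha$ and exchange their states. PPT has also been used for mixtures of factor analysers (Papastamoulis, 2018).

Tempering of the likelihood is better understood. Bhatnagar and Randall (2004) and Woodard et al. (2009) give conditions under which it is slow, and Nagata and Watanabe (2008) compute its swap rates in singular models from the marginal likelihood. We know of no corresponding analysis of PPT.

We have three objectives. The first, in Section 2, is to find the exponent of the marginal likelihood along the whole tempering path, and with it the sharp emptying threshold. The second, in Section 3.1, is a lower bound on the mixing time which no ladder can overcome. The third, in Section 3.2, is to find the swap rates, and hence the cost of reaching the value $\underline\alpha=1/n$ recommended in practice.

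### 1.1 Notations and set-up

The fitted model has a chain $x=(x_1,\dots,x_n)$ on $\{1,\dots,K\}$ with transition matrix $Q=(q_{ij})$ and stationary law $\mu_Q$. Given $x_t=j$, the observation $Y_t$ is $\mathcal N(\gamma_j,1)$. We write $\theta=(Q,\gamma)$, $k=K^*$ and $m=K-k$, and assume throughout:

- **(C1)** The data come from a stationary model of this form with $k$ states, $2\le k<K$, distinct means $\gamma_a^*$ and transitions $q^*_{ab}>0$.
- **(C2)** The rows of $Q$ are independent $\mathcal D(\bar\alpha,\alpha,\dots,\alpha)$. Here $\bar\alpha\ge1$ is fixed, and $\alpha\in I_n=[n^{-R},\bar\alpha]$ for an arbitrary fixed $R>0$. The means are independent draws from a fixed normal law.
- **(C3)** The initial law of the fitted chain is either $\mu_Q$ or a fixed positive vector.

The normal prior may also be centred at the sample mean. The upper bounds use only that its density is dominated by a multiple of a fixed normal density, and the lower bounds that it is bounded below on compact sets.

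Let $\Pi_\alpha$ be the posterior of $(\theta,x)$, with expectation $E_\alpha$. Let $Z_n(\alpha)$ be the marginal likelihood divided by the true density of the data, and $n_1$ the number of visits of $x$ to state 1. Put
$$\alpha_c=1-\frac1{2k},\qquad \lambda(\alpha)=k^2+km\,(\alpha\wedge\alpha_c),\qquad h=k(\bar\alpha-\alpha_c).$$

Terms $o_P(1)$ depend on the data only and are uniform over $I_n$. A quantity is *negligible* if it is $O_P(n^{-A})$ for every $A$, again uniformly. The symbols $\lesssim$ and $\asymp$ hide constants, and $n$ is always large.

## 2 Asymptotic behaviour of the posterior distribution

**Theorem 2.1.** *Under (C1)–(C3), the following hold uniformly over $\alpha\in I_n$.*

*(i) $Z_n(\alpha)=\alpha^{k(k-1)}\,n^{-\lambda(\alpha)/2+o_P(1)}$.*

*(ii) $E_\alpha[(n_1+1)^{-h}]\le n^{-h+o_P(1)}$.*

*(iii) For each $\eta>0$ and each true state $a$, $\Pi_\alpha(|\gamma_1-\gamma_a^*|\le\eta)\ge n^{-o_P(1)}$. Moreover, $\Pi_\alpha(n_1>\sqrt n\log^2n,\ \min_b|\gamma_1-\gamma^*_b|>\eta)$ is negligible.*

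**Corollary 2.2.** *Assume (C1)–(C3), fix $\underline\alpha\in(0,\bar\alpha]$ and $\eta>0$, and let $w(Q)$ be the sum of the $m$ smallest entries of $\mu_Q$. Then, in probability,*
$$\Pi_{\underline\alpha}\big(n^{-1/2-\eta}\le w(Q)\le n^{-1/2+\eta}\big)\to1\quad\text{if }\underline\alpha<\alpha_c,$$
$$\Pi_{\underline\alpha}\big(\min_j\mu_Q(j)\ge n^{-\eta}\big)\to1\quad\text{if }\underline\alpha>\alpha_c.$$

The threshold depends on neither $K$ nor $\bar\alpha$. The proofs are in Appendix A, and we sketch the main arguments here.

Measure prior mass in powers of $n^{-1/2}$. To empty a state, the $k$ transitions into it must be of order $n^{-1/2}$, which costs $k\alpha$. To duplicate a true state, the mean, $k-1$ incoming probabilities and $k-1$ outgoing probabilities must match within $n^{-1/4}$, which costs $k-1/2$. The two costs agree at $\alpha_c$.

It remains to show that nothing is cheaper. As in Watanabe (2009), this reduces to a prior volume. There are two obstacles: the fitted chain may mix arbitrarily slowly, and the Dirichlet density is unbounded at $\alpha_c<1$. We avoid the first by working with occupation frequencies. For the second, we attach to each well-fitting $Q$ a family of almost invariant convex bodies, and average the singular density over their position and orientation.

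We record one consequence of (i). With $S=-\sum_i\sum_{j\ge2}\log q_{ij}$, the posterior is $\Pi_\alpha=e^{-\alpha S}\Pi_0/\tilde Z(\alpha)$ for a measure $\Pi_0$ that does not depend on $\alpha$. The Dirichlet normalising constant of each row is of order $\alpha^{-(K-1)}$. Hence
$$\tilde Z(\alpha)=\alpha^{-M}n^{-\lambda(\alpha)/2+o_P(1)},\qquad M=K(K-1)-k(k-1).\tag{2.1}$$

## 3 Lower bounds for Prior Parallel Tempering

A *ladder* is a sequence $\alpha^1\ge\dots\ge\alpha^J$ in $I_n$. The sampler has $J$ chains and invariant law $\bigotimes_j\Pi_{\alpha^j}$, and the last chain is the target.

In each *sweep*, the means of all chains are redrawn from their full conditional. We allow any further Markov moves that preserve the invariant law and leave $\gamma_1^1,\dots,\gamma_1^J$ unchanged up to their order. This covers the forward–backward step, the Metropolis step for $Q$ in the appendix of van Havre et al. (2016), and any schedule of swaps fixed in advance or drawn independently at each sweep. Reversibility is not required.

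### 3.1 Mixing time for an arbitrary ladder

Let $g$ be the smallest distance between true means, and fix a true state $a$. Let $\varphi$ equal 1 within $g/4$ of $\gamma_a^*$, equal 0 at distance $g/2$ or more, and be linear in between. Let $F_T$ be the value of $F=\sum_j\varphi(\gamma_1^j)$ after $T$ sweeps. Define
$$\kappa=\min\Big\{h,\frac{h+1}2\Big\},\qquad\text{so that}\quad \kappa=\frac34+\frac{k(\bar\alpha-1)}2\quad\text{when }\bar\alpha\ge1+\frac1{2k}.$$

**Theorem 3.1.** *Assume (C1)–(C3).*

*(i) For a stationary run, uniformly over $J$, the ladder and $T$,*
$$\operatorname{Corr}(F_0,F_T)\ge1-T\,n^{-\kappa+o_P(1)}.$$
*In particular, the total variation mixing time is at least $n^{\kappa-o_P(1)}$.*

*(ii) Fix $J$, and start the chains independently from their posteriors conditioned on $|\gamma_1-\gamma_a^*|\le g/4$. The probability that the target chain has $|\gamma_1-\gamma_a^*|\ge g/2$ after $T$ sweeps is at most $T\,n^{-\kappa+o_P(1)}$.*

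For some $a$, the event $|\gamma_1-\gamma_a^*|<g/2$ has target probability at most $1/k$. So (ii) shows that the target chain itself remains far from its posterior.

With scalar emissions and one large column, the conservative guideline that follows Theorem 2.1 of van Havre et al. (2016) implies
$$\bar\alpha+(K-1)\underline\alpha>2(K-1)^4+(K-1)^2,\qquad (K-1)\underline\alpha<1/2.$$
It therefore forces $\kappa>K^*(K-1)^4$. The value $\bar\alpha=172$ in their two-state example gives $\kappa=171.75$. The milder choice $\bar\alpha=10$ with three true states gives $\kappa=14.25$.

*Proof.* Given $(x,Q)$, let $\gamma_1$ and $\gamma_1'$ be independent draws from the full conditional. It is normal, with variance $O(1/(n_1+1))$.

Suppose $n_1>\sqrt n\log^2n$. By Theorem 2.1(iii), outside a negligible event both draws lie within $g/4$ of the same true mean, so $\varphi(\gamma_1)=\varphi(\gamma_1')$. For smaller $n_1$ we use that $\varphi$ is Lipschitz. Up to a negligible term, Theorem 2.1(ii) gives
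$$E_\alpha\operatorname{Var}(\varphi(\gamma_1)\mid x,Q)\lesssim E_\alpha\frac{1\{n_1\le\sqrt n\log^2n\}}{n_1+1}\le n^{-h+o_P(1)}\max_{0\le l\le\sqrt n\log^2n}(l+1)^{h-1}.$$
The right side is $n^{-\kappa+o_P(1)}$. The update of the means is an orthogonal projection $P$ in $L^2$ of the invariant law, so
$$\|F-PF\|^2\le Jn^{-\kappa+o_P(1)}.$$

To treat a non-reversible sweep, we argue as in the quantum union bound (Gao, 2015). Every other move is a contraction $U$ with $\langle F,Uf\rangle=\langle F,f\rangle$. Apply the operators of $T$ sweeps successively to $F$. Let $f_t$ be the function on which $P$ acts for the $t$-th time, and $f$ the final result. Then
$$D:=\tfrac12E(F_T-F_0)^2=\|F\|^2-\langle F,f\rangle=\sum_{t\le T}\langle F-PF,\ f_t-Pf_t\rangle.$$
Also $\sum_t\|f_t-Pf_t\|^2\le\|F\|^2-\|f\|^2\le2D$. By Cauchy–Schwarz,
$$D\le2T\|F-PF\|^2\le TJ\,n^{-\kappa+o_P(1)}.\tag{3.1}$$

Since $k\ge2$, Theorem 2.1(iii) gives $\operatorname{Var}F\ge Jn^{-o_P(1)}$, and the correlation bound follows. A kernel whose rows are pairwise within $1/2$ in total variation has norm at most $2^{-1/2}$ on centred $L^2$. This gives the bound on the mixing time.

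In (ii), the initial law is the invariant law conditioned on $F_0=J$, an event of probability $n^{-o_P(1)}$. The stated event forces $F_T\le J-1$. Markov's inequality and (3.1) finish the proof. ∎

### 3.2 Swap rates and the number of chains

Let $r_n(\alpha,\alpha')$ be the stationary probability of accepting a swap between chains with parameters $\alpha>\alpha'$.

**Theorem 3.2.** *Under (C1)–(C3), uniformly over $\alpha>\alpha'$ in $I_n$,*
$$r_n(\alpha,\alpha')=\Big(\frac{\alpha'}{\alpha}\Big)^{M}\,n^{-\frac{km}2\left[\min(\alpha-\alpha_c,\ \alpha_c-\alpha')\right]_++o_P(1)}.$$
*For fixed $J\ge2$, every ladder from $\bar\alpha$ to $1/n$ therefore has two neighbours whose swap rate is at most $n^{-M/(J-1)+o_P(1)}$. For $J\ge3$, the ladder that visits $\alpha_c$ second and then decreases geometrically has all neighbouring swap rates at least $n^{-M/(J-2)-o_P(1)}$.*

For the design $K=10$, $K^*=3$, $J=30$ of van Havre et al. (2016), the exponent $M/(J-1)$ is $84/29\approx2.9$.

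*Proof.* Put $\alpha''=(\alpha+\alpha')/2$. We have
$$\min(e^{-\alpha S-\alpha'S'},e^{-\alpha S'-\alpha'S})=e^{-\alpha''(S+S')}e^{-(\alpha-\alpha')|S-S'|/2}.$$
Hence, with $S,S'$ independent under $\Pi_{\alpha''}$,
$$r_n(\alpha,\alpha')=\frac{\tilde Z(\alpha'')^2}{\tilde Z(\alpha)\tilde Z(\alpha')}\;E\,e^{-(\alpha-\alpha')|S-S'|/2}.$$
By (2.1), the ratio has the claimed order.

Applying (2.1) with $R+1$ in place of $R$ gives $E_{\alpha''}e^{\alpha''S/2}=\tilde Z(\alpha''/2)/\tilde Z(\alpha'')\le n^C$ with probability tending to one. Thus $0\le\alpha''S\le C'\log n$ with posterior probability at least $1/2$. Two independent copies then fall in the same unit interval with probability $\gtrsim1/\log n$. Since $(\alpha-\alpha')/2\le\alpha''$, the expectation lies between $c/\log n$ and 1.

The statements about ladders follow because the successive ratios $\alpha'/\alpha$ have product $1/(n\bar\alpha)$. ∎

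## 4 Discussion

In the model considered here, emptying depends only on whether $\underline\alpha$ is below or above $1-1/(2K^*)$. The large hyperparameter ties the first label to one true state, and PPT never lowers it. Any fixed $\bar\alpha>1$ gives a mixing exponent that grows at least linearly in $K^*$. Even with $\bar\alpha=1$, reaching $\underline\alpha=1/n$ with swap rates of at least $1/n$ takes more than $M$ chains.

The obstruction in Theorem 3.1 concerns the first label, which the column prior does not treat symmetrically. The theorem does not cover samplers with an added relabelling move, and it does not bound the error of label-invariant summaries. We prove no upper bound on the mixing time. Other emission families, the diagonal prior, and emptying at exactly $\alpha_c$ are not treated.

## Appendix A: Proof of Theorem 2.1 and Corollary 2.2

Put $\epsilon=n^{-1/2}\log n$. Let $N_{ij}$ be the transition counts of $x$, let $N_i=\sum_jN_{ij}$, and let $\nu$ be the row vector of occupation frequencies.

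Write $\mathbb P_\alpha$ for the joint law of $(\theta,x,Y)$ under the *symmetric* prior $\mathcal D(\alpha,\dots,\alpha)$ and a uniform initial state. Let $Z^s_\alpha[E]$ be the part of the corresponding marginal likelihood ratio that comes from $(\theta,x)\in E$. For any event $A$ of the data,
$$E^*\big[1_AZ^s_\alpha[E]\big]=\mathbb P_\alpha(E,\ Y\in A).\tag{A.1}$$
Any other initial law multiplies such contributions by at most $K$.

### A.1 Reduction to a prior probability

By Hermite interpolation, choose $H_1,\dots,H_k,H_*$, each a polynomial times $e^{-\gamma^2/8}$, such that
$$H_a(\gamma_b^*)=1\{a=b\},\quad H_a'(\gamma_b^*)=0,\quad H_*(\gamma_b^*)=0,\quad H_*'(\gamma_b^*)=1.$$

Let the *class* $C_a$ consist of the fitted states whose nearest true mean is $\gamma_a^*$. For $j\in C_a$ put $\delta_j=\gamma_j-\gamma_a^*$ and $\psi_j=H_*(\gamma_j)$. Let $Q_{ab}$ and $\nu^a$ be the corresponding blocks of $Q$ and $\nu$. For a word $u=a_1\cdots a_\ell$, set
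$$v_u=\nu^{a_1}Q_{a_1a_2}\cdots Q_{a_{\ell-1}a_\ell},$$
and let $P^*(u)$ be its probability under the true chain.

Let $G$ be the set of $(\theta,x)$ such that, for all $i,j$ and all words $u$,
$$|N_{ij}/n-\nu_iq_{ij}|\le C_0\epsilon,\qquad \sum_j\nu_j(\delta_j^2\wedge1)\le C_0\epsilon,\tag{G1}$$
$$|v_u\mathbf 1-P^*(u)|+|v_u\psi|\le C_0^{\,\ell}\epsilon.\tag{G2}$$
Here $\psi$ is restricted to the last class of $u$. On $G$ we have $\|\nu Q-\nu\|_1\lesssim\epsilon$, and every class has mass $\gtrsim1$.

**Lemma A.1.** *For $C_0$ large and each fixed $\alpha>0$, $Z_\alpha^s[G^c]$ is negligible.*

*Proof.* Let
$$H_0(\gamma)=e^{-\gamma^2/4}\prod_a(\gamma-\gamma_a^*)^2+\Big(1-\sum_aH_a(\gamma)\Big)^2.$$
Then $H_0(\gamma_j)\asymp\delta_j^2\wedge1$. By Fourier inversion, each $H$ among $H_0$, $H_a$ and $H_aH_*$ satisfies $H(\gamma)=E\tilde H(\gamma+\xi)$, with $\tilde H$ bounded and $\xi$ standard normal.

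For a list $H^{(1)},\dots,H^{(\ell)}$ of these functions, put $D_s=\operatorname{diag}(H^{(s)}(\gamma_j))$. Given $x_{1:t}$ and $Y_{1:t-1}$, the product $\prod_s\tilde H^{(s)}(Y_{t+s-1})$ has mean $(D_1QD_2\cdots QD_\ell\mathbf 1)_{x_t}$. Split the times into residue classes modulo $\ell$ and apply Azuma's inequality. Uniformly in $\theta$, outside an event of probability $e^{-c\log^2n}$,
$$\Big|\frac1n\sum_{t\le n-\ell+1}\prod_s\tilde H^{(s)}(Y_{t+s-1})-\nu D_1Q\cdots QD_\ell\mathbf 1\Big|\le C^\ell\epsilon\tag{A.2}$$
for all of the polynomially many lists with $\ell\le\log n$. The first part of (G1) holds in the same way.

The same argument applies to the true model, whose occupation frequencies are within $O(\epsilon)$ of its stationary law because $Q^*$ is positive. So the event $A_n$, that every average in (A.2) is within $C^\ell\epsilon$ of its true stationary value, has probability tending to one.

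On $A_n$, inequality (A.2) for $H_0$ gives the second part of (G1). Moreover,
$$|H_a(\gamma_j)-1\{j\in C_a\}|\lesssim\delta_j^2\wedge1,\qquad\|\nu Q^s-\nu\|_1\lesssim s\epsilon.$$
We may therefore replace the factors $H_a$ by indicators one at a time, which gives (G2) for $\ell\le\log n$. For longer words (G2) is automatic. Now use (A.1) and Markov's inequality. ∎

### A.2 A bound for every Dirichlet parameter

Let $\nu_{(k+1)}$ be the $(k+1)$-th largest entry of $\nu$.

**Lemma A.2.** *For fixed $\alpha>0$ and all $w\ge\epsilon$,*
$$\mathbb P_\alpha(G)\lesssim\epsilon^{k^2},\qquad \mathbb P_\alpha(G,\ \nu_{(k+1)}\ge w)\lesssim\epsilon^{k^2}(\epsilon/w)^{1/2}.$$

*Proof.* Fix the partition into classes. Under the prior, $\gamma$ and $x$ are independent, and we first condition on $x$.

By (G1), the heaviest state of $C_a$ has $|\delta_j|\lesssim\sqrt\epsilon$. Given the other means, $|\nu^a\psi|\lesssim\epsilon$ confines its mean to an interval of length $O(\epsilon)$. This gives a factor $\epsilon^k$. Any further state with $\nu_j\ge w$ gives a factor $(\epsilon/w)^{1/2}$. It remains to obtain $\epsilon^D$, with $D=k(k-1)$, from the count matrix $N$.

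On $G$, the block sums of $N$ are $nP^*(ab)+O(n\epsilon)$. Choose $D+1$ directed cycles which form a basis of the cycle space of the complete directed graph with loops on $k$ vertices.

The word that goes $K$ times round one of these cycles has $v_u\mathbf 1\gtrsim1$. Hence some hidden path above this word has $\nu_{i_1}\prod_s q_{i_si_{s+1}}\gtrsim1$. By (G1), all its edges have $N_{ij}\ge cn$. By the pigeonhole principle, it contains a closed walk that projects to a multiple of the cycle. There are boundedly many choices of these walks. Fix them, with count matrices $W_0,\dots,W_D$, and fix $x_1$ and $x_n$.

We use Whittle's (1955) formula in its spanning tree form. For a feasible $N$, the number of paths is
$$\prod_i\frac{N_i!}{\prod_jN_{ij}!}\ \sum_\tau\prod_{(i,j)\in\tau}\frac{N_{ij}}{N_i},$$
where $\tau$ runs over spanning trees of the visited states directed towards $x_n$. So the probability of $N$ is, within constants, this tree sum times
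$$\prod_{i,j}(N_{ij}+1)^{\alpha-1}\prod_i(N_i+1)^{1-K\alpha}.$$

Add $\sum_sl_sW_s$ to $N$, where the integers $|l_s|\le c'n$ keep the total count unchanged. For small $c'$, the probability changes by a bounded factor. There are $\gtrsim n^D$ such shifts.

The projections of the $W_s$ are linearly independent. Each shifted matrix therefore arises from only $O((n\epsilon)^D)$ matrices with the required block sums. Double counting bounds the total probability of those matrices by $O(\epsilon^D)$. ∎

### A.3 Three integrals

For a probability vector $p$, write $\omega(p)=\prod_jp_j^{-1}$.

Let $U$ be a $d\times d'$ matrix with $d'\in\{d-1,d\}$. For each $l\le d'$, take the top and the bottom $l\times l$ minors of its first $l$ columns. Let $\Phi(U)$ be the absolute value of the product of all these minors, maximised over orderings of the rows.

**Lemma A.3.** *Let $0<t<1$.*

*(a) Let $\xi$ be uniform on a fixed cube in $\mathbb R^d$, and let $L:\mathbb R^d\to\mathbb R^d$ be affine with determinant $\mathcal J$. Then $E\prod_i|L_i(\xi)|^{-t}\lesssim|\mathcal J|^{-t}$.*

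*(b) Let $U$ be random, with singular values bounded below. Suppose the flag spanned by its successive columns has bounded density on the flag manifold. Then $E\,\Phi(U)^{-t}<\infty$.*

*(c) Let $0<\beta<1/2$. On a simplex of positive dimension, a convex combination of at most $K$ independent $\mathcal D(1-\beta,\dots,1-\beta)$ vectors has density $\lesssim\omega^\beta$, uniformly in the coefficients.*

*Proof.* (a) Rotate $\xi$ so that $L$ is triangular, enlarge the cube, and integrate the variables from last to first.

(b) Gaussian elimination with partial pivoting gives $U=\Lambda\Lambda'$ after ordering the rows. Here $\Lambda$ is unit lower triangular with entries in $[-1,1]$, and $\Lambda'$ is upper triangular with leading minors bounded away from zero. For each ordering, the subdiagonal entries of $\Lambda$ are coordinates on the flag manifold, so they have bounded density.

The top minors of $\Lambda$ equal 1. Order its variables row by row from the top left. For $l<d$, the lexicographically leading monomial of the $l$-th bottom minor is $\prod_{j\le l}\Lambda_{d-l+j,j}$. Different $l$ use different variables. So the product $P$ of the bottom minors has a squarefree leading monomial, a device familiar from Knutson (2009).

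In particular, $P$ has degree at most one in the first variable $\lambda_1$. If $P_1$ is its leading coefficient, then $\int_{-1}^1|P|^{-t}d\lambda_1\lesssim|P_1|^{-t}$. The polynomial $P_1$ again has a squarefree leading monomial, and induction applies.

(c) By induction, it suffices to treat $\tau r+(1-\tau)r'$, where $\tau\le1/2$ and $r,r'$ are independent with densities $\lesssim\omega^\beta$. Its density at $p$ is at most a constant times
$$\omega(p)^\beta\int_{\sum r_j=1}\prod_j\chi_j(r_j)\,dr,\qquad \chi_j(r)=r^{-\beta}\Big(1-\frac{\tau r}{p_j}\Big)^{-\beta}1\Big\{0<r<1\wedge\frac{p_j}\tau\Big\}.$$
The $\chi_j$ are uniformly bounded in $L^1$ and $L^2$. A convolution of two or more of them is therefore bounded. ∎

### A.4 The bound at the critical value

**Lemma A.4.** *For fixed $\alpha\in(\alpha_c,1)$,*
$$\mathbb P_\alpha(G)\lesssim\epsilon^{k^2+m(k-1/2)}\log^mn.$$

*Proof.* Put $\beta=1-\alpha<1/(2k)$, and fix the partition. For a class $a$, write
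$$d=|C_a|-1,\qquad A=Q_{aa},\qquad z^b=Q_{ab}\mathbf 1.$$
Let $\Delta$ be the simplex on $C_a$, and $V$ the space of row vectors on $C_a$ with sum zero. We often omit the index $a$.

**Step 1: invariant bodies.** We use a quantitative form of the reachable subspace of linear realisation theory. Take $(\theta,x)\in G$. Let $\mathcal E_a$ be the closed symmetric convex hull of the vectors $\epsilon e_j$ for $j\in C_a$, and $C_0^{-|u|}v_u$ for words $u$ ending in $a$.

By construction, $\mathcal E_aQ_{ab}\subset C_0\mathcal E_b$. By (G1) and (G2), every $v\in\mathcal E_a$ satisfies
$$|v_j|\lesssim\nu_j+\epsilon,\qquad |v(z^b-q^*_{ab}\mathbf 1)|\lesssim\epsilon,\qquad|v\psi|\lesssim\epsilon.\tag{A.3}$$

By John's theorem, $\mathcal E_a\cap V$ agrees up to constant dilations with a box
$$B=B(s,O)=\Big\{\sum_lt_lo_l:\ |t_l|\le s_l\Big\}.$$
Here $O=(o_1,\dots,o_d)$ is an orthonormal frame of $V$, and $1\ge s_1\ge\dots\ge s_d\ge\epsilon$, with each $s_l/\epsilon$ a power of two. There are $O(\log^mn)$ choices of the $s$ for all classes together. Fix one, and put
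$$|s|=\prod_ls_l,\qquad\rho(s)=\prod_{l<r}s_r/s_l.$$

Rotate $O$ by $e^\Sigma$, where $\Sigma$ is skew and $|\Sigma_{lr}|\le c\,s_r/s_l$ for $l<r$. The box changes only by a constant dilation, because $\operatorname{diag}(s)\Sigma\operatorname{diag}(s)^{-1}$ is bounded. These frames have Haar measure $\gtrsim\rho(s)$.

Let $p^0\in\Delta$ be proportional to $(\nu_j+\epsilon)_{j\in C_a}$. By (A.3), the set $p^0+cB$ lies in $\Delta\cap C\mathcal E_a$, and its volume is $\gtrsim|s|$.

In each class, choose any such frame $O$ and any centre $p=p^a\in p^0+cB$. For $v\in\mathcal E_a$ we have $v-(v\mathbf 1)p\in CB$. Together with (A.3) and (G1), this gives the following in every class, for all $b$, $l$ and $j$:

- **(E1)** $|pz^b-q^*_{ab}|\le C\epsilon$ and $|o_lz^b|\le C\epsilon/s_l$.
- **(E2)** The matrix $X=A-z^ap$ satisfies $pX\in CB$ and $BX\subset CB$.
- **(E3)** For $b\ne a$, the vector $p^bQ_{ba}$, normalised to have sum one, lies in $p+CB$.
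- **(E4)** $p_j(\delta_j^2\wedge1)\le C\epsilon$ and $|p\psi|\le C\epsilon$.

Consequently, we may bound the probability in question as follows. Integrate the probability of (E1)–(E4) over all centres and frames, and divide by $\prod_a|s|\rho(s)$.

**Step 2: factorisation over classes.** Fix the centres and frames. As in Lemma A.2, (E4) has probability $\lesssim\epsilon^{1+d/2}\omega(p)^{1/2}$.

The normalised rows of the off-diagonal blocks are independent Dirichlet vectors. They are also independent of all block row sums and all diagonal blocks. Condition on the latter. By Lemma A.3(c), each event in (E3) has probability
$$\lesssim\int_{(p+CB)\cap\Delta}\omega^\beta,$$
whatever $p^b$ is. Conditions (E1) and (E2) involve only the rows in $C_a$. Call their probability $W_C(p,O)$. The bound is now a product of one factor $I_a$ for each class.

If $p'\in(p+CB)\cap\Delta$, then (E1) and (E2) for $p$ imply the same conditions for $p'$, with a larger constant $C'$. Indeed, $(p'-p)z^b=O(\epsilon)$, and $X$ changes by $-z^a(p'-p)$.

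The factor $I_a$ is an integral over $p$ and $k-1$ further points of $(p+CB)\cap\Delta$. Put $\sigma=\tfrac12+(k-1)\beta$. The product of the powers of $\omega$ is at most the sum of $\omega^\sigma$ over these $k$ points. In each term, take the corresponding point as the centre and integrate out the other $k-1$. This gives
$$I_a\lesssim\epsilon^{1+d/2}\,\frac{|s|^{k-2}}{\rho(s)}\int_\Delta\omega(p)^\sigma\,E_OW_{C'}(p,O)\,dp.\tag{A.4}$$
If $d=0$, all entries involved in (E1) and (E2) are bounded below, and $I_a\lesssim\epsilon^k$ directly. Assume now that $d\ge1$.

**Step 3: coordinates.** Put $u_i=e_i-p\in V$. The vectors $u_i$, $i\ne i_0$, have determinant of order $p_{i_0}$ in $V$.

For $b\ne a$, let $\zeta^b=pz^b$, and let $\phi^b$ be the orthogonal projection of $z^b$ on $V$. Put $\xi=pX$ and $T_{lr}=\langle o_lX,o_r\rangle$. Then
$$z_i^b=\zeta^b+\langle u_i,\phi^b\rangle,\qquad A_{ij}=z_i^ap_j+\xi_j+\sum_{l,r}\langle u_i,o_l\rangle T_{lr}\langle o_r,e_j\rangle,\tag{A.5}$$
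where $z^a=\mathbf 1-\sum_{b\ne a}z^b$. These are affine coordinates for $(A,(z^b)_{b\ne a})$. Their Jacobian is constant, since $|\det(p,o_1,\dots,o_d)|=(d+1)^{-1/2}$.

Conditions (E1) and (E2) confine the coordinates to a box:
$$|\zeta^b-q^*_{ab}|\le C\epsilon,\quad|\langle\phi^b,o_l\rangle|\le C\epsilon/s_l,\quad\xi\in CB,\quad|T_{lr}|\le C(1\wedge s_r/s_l).$$
The prior density is at most a constant times
$$\mathcal G=\prod_{i,j}|A_{ij}|^{-\beta}\prod_{b\ne a}\prod_i|z_i^b|^{-\beta}.$$
Let $\Psi(p)$ be the mean of $\mathcal G$ when $O$ is Haar distributed and the coordinates are uniform on the box. Then
$$E_OW_{C'}(p,O)\lesssim\big(\epsilon^{d+1}/|s|\big)^{k-1}|s|\,\rho(s)\,\Psi(p).\tag{A.6}$$

**Step 4: the singular density.** We show that $\int\omega^\sigma\Psi$ is bounded, uniformly in $s$ and $n$.

On the box, all entries are bounded and $\sum_{i,j}p_iA_{ij}=q^*_{aa}+O(\epsilon)$. So some pair $(i_0,j_0)$ has $p_{i_0}\gtrsim1$ and $A_{i_0j_0}\gtrsim1$. Sum over this pair, and drop its factor from $\mathcal G$.

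Apply Hölder's inequality, with exponent $2k$ for each of the $k-1$ vectors $z^b$ and for column $j_0$, and exponent 2 for the remaining columns together. The reciprocals sum to one. Put $t=2k\beta<1$.

*The vectors $z^b$.* If $|\phi^b|$ is below a small constant, all $z_i^b$ are bounded below.

For larger $\phi^b$, note that the uniform law on a centred box is at most $2^d$ times the law of its dilation by a factor uniform on $[1,2]$. After averaging over $O$, the density of $\phi^b$ at $v$ is therefore $\lesssim|v|^{-d}$. It is bounded away from the origin and has bounded support.

Some $i_1$ has $p_{i_1}\gtrsim1$ and $z^b_{i_1}\gtrsim1$. The other $z_i^b$ are coordinates for $\phi^b$, with Jacobian $\gtrsim1$. Hence $E\prod_i|z_i^b|^{-t}\lesssim1$.

*Column $j_0$.* Condition on everything except the diagonal of $T$. By (A.5), the map from this diagonal to $(A_{ij_0})_{i\ne i_0}$ has absolute determinant of order $\prod_l|\langle o_l,e_{j_0}\rangle|$. The factors are a fixed multiple of the coordinates of a uniform unit vector. By Lemma A.3(a),
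$$E\prod_{i\ne i_0}|A_{ij_0}|^{-t}\lesssim E_O\prod_l|\langle o_l,e_{j_0}\rangle|^{-t}\lesssim1.$$

*The remaining columns.* Condition on everything except $(T_{lr})_{r\le l}$, which is uniform on a fixed cube. Number the rows $0,\dots,d$ and these columns $1,\dots,d$, in orders that may depend on $(p,O)$. Split the entries into the triangles $\{j\le i\}$ and $\{j>i\}$. Each has $d(d+1)/2$ entries.

For $d\times d$ matrices $U$ and $U'$, consider the map that sends a lower triangular $T$ to the lower triangular part of $UTU'$. Its determinant is the product of all trailing principal minors of $U$ and all leading principal minors of $U'$. To see this, write generically $U=U_+U_-$ and $U'=U'_-U'_+$, with $U_+,U'_+$ unit upper triangular and $U_-,U'_-$ lower triangular. The outer factors act unipotently, and the inner factors give $\prod_{r\le l}(U_-)_{ll}(U'_-)_{rr}$.

Apply this to the first triangle, and to the second after reversing both orders. With the best choice of orders, the two determinants satisfy
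$$|\mathcal J_1\mathcal J_2|=\Phi(U_1)\Phi(U_2),\qquad U_1=\big(\langle u_i,o_{d+1-l}\rangle\big)_{i,l},\quad U_2=\big(\langle e_j,o_l\rangle\big)_{j\ne j_0,\,l}.$$
Since $4\beta<1$, Cauchy–Schwarz and Lemma A.3(a) give
$$E\prod_i\prod_{j\ne j_0}|A_{ij}|^{-2\beta}\lesssim E_O[\Phi(U_1)\Phi(U_2)]^{-2\beta}.$$

The matrix $U_2$ is a fixed invertible matrix times a Haar orthogonal matrix, so Lemma A.3(b) applies to it. Another use of Cauchy–Schwarz yields
$$\Psi(p)\lesssim\big(E_O\Phi(U_1)^{-4\beta}\big)^{1/4}.$$

The columns of $U_1$ are $o_l-\langle p,o_l\rangle\mathbf 1$. They project to an orthonormal frame of $V$, so the singular values of $U_1$ are at least 1. They span a flag in $\mathbb R^{d+1}$ whose hyperplane is $p^\perp$.

As $p$ ranges over the vectors with sum one, the map from $(p,\text{flag in }V)$ to this flag is a diffeomorphism onto the flags whose hyperplane avoids $\mathbf 1$. Since $\Delta$ is compact, Lemma A.3(b) applies to $U_1$ when $p$ is uniform on $\Delta$.

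Finally put $t'=\sigma+\beta=\tfrac12+k\beta$, so that $4\beta\le t'<1$. By Jensen's inequality, $\Psi$ is bounded in $L^{t'/\beta}(\Delta)$. Also $\omega^\sigma\in L^{t'/\sigma}(\Delta)$. These exponents are conjugate, so $\int\omega^\sigma\Psi\lesssim1$.

Now (A.4) and (A.6) give $I_a\lesssim\epsilon^{k+d(k-1/2)}$. The values of $d$ sum to $m$, and the lemma follows. ∎

### A.5 The lower bound

**Lemma A.5.** *For each true state $a$ and each $\eta>0$, uniformly over $I_n$,*
$$Z_n(\alpha)\,\Pi_\alpha(|\gamma_1-\gamma_a^*|\le\eta)\ge\alpha^{k(k-1)}n^{-\lambda(\alpha)/2-o_P(1)}.$$

*Proof.* Relabel the truth so that $a=1$. Take the classes $C_1=\{1,k+1,\dots,K\}$ and $C_b=\{b\}$ for $2\le b\le k$. Put $r=n^{-1/2}\log^{-4}n$ and $z_i^b=\sum_{j\in C_b}q_{ij}$.

The *emptied set* is defined by two conditions.

- For $i,j\le k$, $|q_{ij}-q^*_{ij}|\le r$ and $|\delta_i|\le r$.
- For $i>k$, $q_{i1}\ge1-1/\log n$ and $|\delta_i|\le1/\log n$.

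For each row $i\le k$, the total mass on the extra states is below $r/2$ with probability $\gtrsim r^{m\alpha}$. The normalised remainder is independent of this mass, and has density $\gtrsim\alpha^{k-1}$ near the truth. So this set has prior mass $\gtrsim\alpha^{k(k-1)}r^{k^2+km\alpha}\log^{-C}n$.

The *merged set* is defined by three conditions.

- The block $Q_{11}$ with its rows normalised, denoted $\hat A$, has all entries at least $1/(2m+2)$. Let $p$ be its stationary law.
- For $i\notin C_1$, $|z_i^b-q^*_{ib}|\le r$ and $|\delta_i|\le r$. The normalised restriction of row $i$ to $C_1$ is within $\sqrt r$ of $p$.
- For $i\in C_1$, the numbers $z_i^b-q^*_{1b}$ and $\delta_i$ have modulus at most $\sqrt r$. Their $p$-averages have modulus at most $r$.

For $\alpha\ge\alpha_c$, this set has prior mass $\gtrsim r^{k^2+m(k-1/2)}$.

On either set, the initial law dominates a constant times the true stationary law, with the mass of class 1 placed on state 1 (emptied) or split according to $p$ (merged). We may use the latter law.

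Now observe the class sequence as well as $Y$. Let $R_t$ be the ratio of the fitted to the true one-step predictive density of this enlarged observation. Let $\xi_t$ be $Y_t$ minus the true mean of its class. We claim that $R_t=1+O(r\log^2n)$ as long as all $|\xi_s|\le\log n$.

On the emptied set, the emission ratios $e^{\delta_j\xi_t-\delta_j^2/2}$ are bounded above and below. The filtered mass $\varpi_t$ of the extra states satisfies $\varpi_{t+1}\lesssim r+\varpi_t/\log n$, so $\varpi_t=O(r)$. The claim follows.

On the merged set, the filter enters $C_1$ within $O(\sqrt r)$ of $p$. Each step in $C_1$ reweights it by factors $1+O(\sqrt r\log n)$ and multiplies it by $\hat A$. This matrix fixes $p$ and contracts $\ell^1$ distances by at least one half. So the filter stays within $O(\sqrt r\log n)$ of $p$. Expanding the emission ratios to first order and using the bounds on the $p$-averages gives the claim.

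Set $R_t=1$ from the first time that $|\xi_t|>\log n$. The conditional means of the modified ratios are $1+O(n^{-2})$, and $nr^2\log^4n=\log^{-4}n$. Chebyshev's inequality, applied to $\sum_t(R_t-1)$, shows that the original product $\prod_tR_t$ is at least $1/2$, except with probability $O(\log^{-4}n)$.

The likelihood ratio of $Y$ is the conditional mean of this product given $Y$. By Fubini's theorem and Markov's inequality, its prior average over either set is at least $1/4$, except with probability $O(\log^{-4}n)$.

Take a union bound over a geometric grid of $I_n$ with ratio $1+1/\log n$, which has $O(\log^2n)$ points. The prior density at $\alpha$ is at least a constant times the density at the next larger grid point. This gives uniformity. ∎

### A.6 Completion of the proofs

Fix $\alpha\in(0,\alpha_c]$, and write $\alpha=(1-\tau)\alpha_0+\tau\alpha_1$ with $0<\alpha_0<\alpha$ and $\alpha_c<\alpha_1<1$. Hölder's inequality gives
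$$\mathbb P_\alpha(E)\lesssim\mathbb P_{\alpha_0}(E)^{1-\tau}\,\mathbb P_{\alpha_1}(E)^\tau.$$
Use Lemmas A.2 and A.4, and let $\alpha_0\downarrow0$ and $\alpha_1\downarrow\alpha_c$. With (A.1) and Lemma A.1, we obtain
$$Z^s_\alpha[\text{all}]\le n^{-\lambda(\alpha)/2+o_P(1)},\tag{A.7}$$
$$Z^s_\alpha[\nu_{(k+1)}\ge n^{-1/2+\eta}]\le n^{-\lambda(\alpha)/2-\eta(1-\alpha/\alpha_c)/2+o_P(1)}.\tag{A.8}$$

*Proof of Theorem 2.1.* Put $\hat q_{ij}=(N_{ij}+1)/(N_i+1)\in[1/n,1]$. Let $L(x)$ count the pairs $(i,j)$ with $j\ge2$ and $N_{ij}>0$. Let $\mathsf m_{b,\alpha}(x)$ be the integral of $\prod q_{ij}^{N_{ij}}$ under rows $\mathcal D(b,\alpha,\dots,\alpha)$. For fixed $b>0$, Stirling's formula gives, uniformly in $x$ and $0<\alpha\le\bar\alpha$,
$$\mathsf m_{b,\alpha}(x)\asymp\mathsf m_0(x)\,\alpha^{L(x)}\prod_i\Big(\hat q_{i1}^{\,b}\prod_{j\ge2}\hat q_{ij}^{\,\alpha}\Big),$$
where $\mathsf m_0$ does not depend on $(b,\alpha)$.

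Let $G'$ be the set of $(\gamma,x)$ for which:

- $L(x)\ge k(k-1)$;
- at least $k$ states have $N_i\ge cn$;
- the second inequality of (G1) holds.

Then $G$ implies $G'$, because on $G$ every ordered pair of classes is used by some transition and every class has mass $\gtrsim1$.

Fix $\eta>0$. From a fixed finite subset of $(0,\alpha_c]$, choose $\alpha'$ with $\alpha\wedge\alpha_c\le\alpha'\le\alpha+\eta$. On $G'$,
$$\frac{\mathsf m_{\bar\alpha,\alpha}(x)}{\mathsf m_{\alpha',\alpha'}(x)}\lesssim n^{K^2\eta}\,\alpha^{k(k-1)}\Big(\frac{n_1+1}n\Big)^h.$$
Off $G'$ the ratio is $O(n^{K^2\eta})$, and that part is negligible by Lemma A.1. Apply (A.7) at $\alpha'$ and let $\eta\downarrow0$. Uniformly over $I_n$,
$$Z_n(\alpha)\,E_\alpha\Big[\Big(\frac n{n_1+1}\Big)^h\Big]\le\alpha^{k(k-1)}n^{-\lambda(\alpha)/2+o_P(1)}.$$

Together with Lemma A.5, this proves (i), (ii) and the first part of (iii). Since $Z_n(\alpha)$ is bounded below by a power of $n$, the probability $\Pi_\alpha(G'^c)$ is also negligible. On $G'$ we have $n_1(\delta_1^2\wedge1)\le C_0\sqrt n\log n$, which gives the second part of (iii). ∎

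*Proof of Corollary 2.2.* Put $\alpha=\underline\alpha\wedge\alpha_c$. By (A.7) and Theorem 2.1(i),
$$E_{\underline\alpha}\prod_i\Big(q_{i1}^{\,\alpha-\bar\alpha}\prod_{j\ge2}q_{ij}^{\,\alpha-\underline\alpha}\Big)\le n^{o_P(1)}.\tag{A.9}$$
In what follows, $\eta>0$ is arbitrarily small, and statements hold with posterior probability tending to one.

If $\underline\alpha>\alpha_c$, then (A.9) gives $\min_{i,j}q_{ij}\ge n^{-\eta}$. Hence $\min_j\mu_Q(j)\ge n^{-\eta}$.

If $\underline\alpha<\alpha_c$, then (A.9) gives $\min_iq_{i1}\ge n^{-\eta}$. The column prior is dominated by a multiple of the symmetric prior. So Lemma A.1 and (A.8) show that $G$ holds and that $\nu_{(k+1)}\le n^{-1/2+\eta}$. Doeblin's bound gives
$$\|\mu_Q-\nu\|_1\le\frac{\|\nu Q-\nu\|_1}{\min_iq_{i1}}\lesssim\epsilon n^\eta,$$
and thus $w(Q)\le n^{-1/2+2\eta}$.

For the lower bound, note that $k$ states have stationary mass $\gtrsim1$, and that state 1 is not among the $m$ lightest. The $km$ transitions from the heavy states to the light ones are $O(w(Q))$. Therefore
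$$S\ge km\log(1/w(Q))-O(1).$$
By (2.1), $E_{\underline\alpha}e^{\underline\alpha S/2}=n^{km\underline\alpha/4+o_P(1)}$, so $S\le km(1/2+\eta)\log n$. Hence $w(Q)\ge n^{-1/2-2\eta}$. ∎
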